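# The Minimax Risk of Average Derivative Estimation from Biased Data with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the minimax mean squared error for the density-weighted average derivative in the univariate biased regression model. The known weight may be comparable to any positive continuous function of the response. The moment assumption may be given by any continuous function that dominates 1, the response and the weight, so the inverse-weighted data may have infinite variance. For all smoothness indices $s_1,s_2>0$ with $s_1\ne1$, the risk is the square of an explicit area modulus, up to constants, and a wavelet U-statistic attains it. For $s_1=1$ the same holds up to a logarithmic factor, which cannot be removed entirely.

## 1. Introduction

Let $(U,V)$ be a random pair with unknown density $g$ on $[0,1]\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$ is open. In the biased regression model, the data are $n$ independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with density

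$$f(x,y)=\frac{w(x,y)g(x,y)}{\mu},\qquad \mu=\mathbb E\,w(U,V), \tag{1}$$

where $w>0$ is known. Write $h$ for the density of $U$ and $\varphi(x)=\mathbb E(V\mid U=x)$. When $h(0)=h(1)=0$, the density-weighted average derivative is

$$\delta=\int_0^1h^2\varphi'=-2\int_0^1(\varphi h)\,h'. \tag{2}$$

The last expression defines $\delta$ when $\varphi$ is not differentiable. For unbiased data, kernel estimators of $\delta$ are studied by Powell et al. [1] and Cattaneo et al. [2], and wavelet estimators by Chesneau et al. [3].

Chesneau, Kachour and Navarro [4] introduced the problem in model (1). They obtain mean squared error $O(1/n)$ when $w$ is bounded above and below, the response has four moments, and $\varphi h$ and $h'$ have smoothness $s_1>3/2$ and $s_2>1/2$.

We determine what is attainable when these assumptions are relaxed together. Let $w_0$ and $\rho$ be positive continuous functions on $\mathcal Y$. Throughout the paper we suppose that

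$$c\,w_0(y)\le w(x,y)\le C\,w_0(y),\qquad w_0\le\rho,\qquad \inf\rho=1,\qquad |y|\le C\rho(y). \tag{3}$$

After rescaling, the last three conditions only say that $1+|y|+w_0=O(\rho)$. Our moment assumption is a bound on $\sup_x\int\rho(y)g(x,y)\,dy$.

For every such pair $(w_0,\rho)$ and all $s_1,s_2>0$ with $s_1\neq1$, we prove matching upper and lower bounds on the minimax risk. No monotonicity or regular variation of $w_0$ or $\rho$ is needed. The result gives explicit rates for heavy-tailed responses and for length-, area- and volume-biased sampling. In the setting of [4], with sufficiently regular wavelets, it shows that $1/n$ is attainable exactly when $s_1>1$ and $s_1+s_2\ge3/2$. The proofs use the fact that $\delta$ is twice the signed area enclosed by the curve $x\mapsto(h(x),\varphi(x)h(x))$.

Two lines of earlier work are closest. For quadratic and bilinear functionals with bounded or finite-variance data, minimax rates are given by Bickel and Ritov [5], Birgé and Massart [6], Robins et al. [7] and Singh et al. [8]. The exponents in our finite-variance special case are of this classical type. For *linear* functionals over convex classes, Donoho and Liu [9] and Polyanskiy and Wu [10] characterize the risk by a modulus of continuity. Slow rates for means under heavy tails or large inverse weights appear in Devroye et al. [11] and Khan and Tamer [12]. Our theorem is a characterization of this kind for the nonlinear functional (2), where tails and smoothness interact. We know of no published minimax rate for $\delta$ under infinite variance.

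Several tools are borrowed. The lower bound compares mixtures over many cells, as in [6, 7], and integrates by parts against the prior, as in the van Trees inequality [13]. Truncating a U-statistic along a hyperbola is an idea used for basis indices by Robins et al. [14]; here it is applied to responses. Proposition 2(ii) uses the discretization of quasi-concave functions from interpolation theory [15].

Section 2 defines the modulus and the estimator. Section 3 states the assumptions and results, and Section 4 contains the proofs.

## 2. Wavelet Methodology

Fix $s_1,s_2>0$ and $n\ge2$, and put

$$a_1=s_1,\qquad a_2=s_2+1,\qquad s=s_1+s_2.$$

Positive constants $c,C$ never depend on $n$, $g$ or the resolution level, and $\asymp$ means equality up to such constants. For $i\in\{1,2\}$, we write $\bar\imath=3-i$, and $e_i$ is the $i$th unit vector of $\mathbb R^2$.

### 2.1. Wavelet Basis

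Fix an integer $\nu\ge2$ larger than $s_1$ and $s_2$. We use an orthonormal basis of $\mathbb L^2([0,1])$ from Cohen et al. [16], of class $C^\nu$, whose wavelets $\psi_{j,k}$, $j\ge\tau\ge1$, are orthogonal to polynomials of degree at most $\nu$. The scaling functions are denoted by $\psi_{\tau-1,k}$.

Level $j$ has $O(2^j)$ elements. They are supported in intervals of length $O(2^{-j})$ with bounded overlap, and $\|\psi_{j,k}^{(l)}\|_\infty\le C2^{j(l+1/2)}$ for $l\le\nu$. Hence the antisymmetric kernel

$$Q_j(x,\tilde x)=\sum_k\big(\psi_{j,k}(x)\psi_{j,k}'(\tilde x)-\psi_{j,k}'(x)\psi_{j,k}(\tilde x)\big)$$

satisfies

$$|Q_j(x,\tilde x)|\le C4^j\,\mathbf 1\{|x-\tilde x|\le C2^{-j}\}. \tag{4}$$

Set $\mathcal Q_jG(\tilde x)=2^{-j}\int Q_j(x,\tilde x)G(x)\,dx$. If $G$ takes values in a closed symmetric convex set $K$, then $\mathcal Q_jG$ takes values in $CK$.

### 2.2. Area Modulus

Smoothness is described by the norms $\|u\|_j=\max_i2^{ja_i}|u_i|$ on $\mathbb R^2$, with unit balls $B_j$. They satisfy

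$$2^j|\det(u,v)|\le2\cdot2^{-js}\|u\|_j\|v\|_j. \tag{5}$$

The weight and the moment assumption are described by a second family of sets. For $y\in\mathcal Y$ and $t>0$, let

$$z=(y,1),\qquad T=\frac{\rho(y)}{w_0(y)},\qquad S=\sqrt{w_0(y)\rho(y)},\qquad \sigma_t=\max(\rho(y),\sqrt t\,S).$$

We usually omit the argument $y$, and a tilde indicates evaluation at a second point $(\tilde x,\tilde y)$. Note that $\sigma_t=\rho$ if $t\le T$, and $\sigma_t=\sqrt t\,S$ if $t\ge T$.

Let $K_t$ be the closed convex hull of the points $\pm z/\sigma_t$, $y\in\mathcal Y$. It is compact with nonempty interior, $K_t=K_1$ for $t\le1$, and

$$\min\big(1,\sqrt{b/t}\big)\,K_b\subset K_t\qquad(b,t>0). \tag{6}$$

Define the **area modulus**

$$\omega_n=\sup 2^j|\det(u,v)|, \tag{7}$$

where the supremum is over integers $j\ge0$ and $u,v\in B_j$ such that

- (a) $u\in K_n$; or
- (b) $u\in K_t$ and $v\in K_{t'}$ for some $t,t'>0$ with $2^jtt'\ge n^2$.

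We also need the projections and sections of $K_t$:

$$R_i(t)=\max_{u\in K_t}|u_i|,\qquad W_i(t)=\max\{|u_{\bar\imath}|:u\in K_t,\ u_i=0\}.$$

Let

$$r_n=\max_iR_i(n)=\sup_{y\in\mathcal Y}\frac{\max(1,|y|)}{\max\big(\rho(y),\sqrt{n\,w_0(y)\rho(y)}\big)}.$$

By (5), (6), and case (a) with $j=0$,

$$r_n\ge cn^{-1/2},\qquad c\,r_n\le\omega_n\le2. \tag{8}$$

### 2.3. Wavelet Estimator

Let $F=(\varphi h,h)=\int z\,g(\cdot,y)\,dy$. The first proposition splits the area $\delta$ into resolution levels.

**Proposition 1.** *Let $g$ belong to the class $\mathcal G$ of Section 3.1. Then $\mathcal Q_jF$ takes values in $CB_j$, and*

$$\delta=\sum_{j\ge\tau-1}\delta_j,\qquad \delta_j=\frac12\iint Q_j\det(F,\tilde F)\,dx\,d\tilde x,\qquad|\delta_j|\le C2^{-js}.$$

The second provides the linear maps that will be applied to the responses.

**Proposition 2.** *(i) There are matrices $P_{j,t}$, piecewise constant in $t$, such that*

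$$P_{j,t}K_t\subset C(K_t\cap B_j),\qquad(\mathrm{Id}-P_{j,t})B_j\subset C(K_t\cap B_j). \tag{9}$$

*In particular, $P_{j,t}B_j\subset CB_j$.*

*(ii) For $i=1,2$ there is a step function $\vartheta_i$ on $(0,n^2]$ such that the linear forms $\ell_{i,t}(u)=u_{\bar\imath}-\vartheta_i(t)u_i$ satisfy*

$$|\ell_{i,t}(u)|\le3W_i(t)\qquad(u\in K_t). \tag{10}$$

*Moreover, for each $y$ with $T\le n^2$ there is a positive measure $\pi_y$, of mass bounded by an absolute constant, such that*

$$\frac{|\ell_{i,t}(z)|}{\sigma_t}\le\int W_i(b)\min\big(1,\sqrt{b/t}\big)\,\pi_y(db)\qquad(0<t\le n^2). \tag{11}$$

We use the levels $J=\{j\ge\tau-1:2^{-js}>\omega_n\}$. By (8), $|J|\le C\log n$.

If $j\in J$, then $K_n\subset B_j$. Otherwise $K_n$ would contain a boundary point of $B_j$, and case (a) would give $\omega_n\ge2^{-js}$. We can therefore define

$$T_j=\min\{t\ge1:K_t\subset B_j\}\le n,\qquad t_j=\frac{n^2}{2^jT_j},\qquad b_j(y)=\frac{n^2}{2^jT(y)}.$$

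The functions $R_i$ are continuous and $R_2(1)=1$. So we can choose $i=i(j)$ with $R_i(T_j)=2^{-ja_i}$. Put

$$\Pi_ju=\ell_{i,t_j}(u)\,e_{\bar\imath}\quad\text{if }t_j<T_j,\qquad \Pi_ju=u/2\quad\text{if }t_j\ge T_j.$$

In both cases $\Pi_j$ has trace one, and so

$$\det(\Pi_ju,v)+\det(u,\Pi_jv)=\det(u,v). \tag{12}$$

Write $y\prec\tilde y$ if $T<\tilde T$, or if $T=\tilde T$ and $y<\tilde y$. With $b=b_j(\tilde y)$, set

$$\begin{aligned}E_j(y,\tilde y)={}&\det(\Pi_jz,\tilde z)\,\mathbf 1\{T\le t_j\}\,\mathbf 1\{T\le T_j,\ \tilde T\le T_j\}\\&+\det(P_{j,b}z,\tilde z)\,\mathbf 1\{T\le b\}\,\mathbf 1\{y\prec\tilde y,\ T_j<\tilde T\le n\}.\end{aligned} \tag{13}$$

Thus a pair of observations enters level $j$ only if $2^jT\tilde T\le n^2$. Finally, let

$$\widehat\Delta=\frac1{n(n-1)}\sum_{k\ne l}\sum_{j\in J}\frac{E_j(Y_k,Y_l)\,Q_j(X_k,X_l)}{w(X_k,Y_k)\,w(X_l,Y_l)},\qquad \frac1{\widehat\mu}=\frac1n\sum_{k=1}^n\frac{\mathbf 1\{T(Y_k)\le n\}}{w(X_k,Y_k)}.$$

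The estimator $\widehat\delta$ is the projection of $\widehat\mu^2\widehat\Delta$ onto $[-2M^2,2M^2]$, with $M$ as below. We set $\widehat\delta=0$ if the sum defining $1/\widehat\mu$ vanishes. The estimator is not adaptive: it uses $\rho,s_1,s_2$ and $M$.

## 3. Assumptions and Results

### 3.1. Assumptions

Let $\mathcal G$ be the class of densities $g$ with the following properties.

- **(H1)** The functions $\varphi h$ and $h'$ are continuous, $h(0)=h(1)=0$, and $|\varphi|$, $h$ and $|h'|$ are at most $M$.
- **(H2)** $\int\rho(y)g(x,y)\,dy\le M$ for all $x$.
- **(H3)** For all $j\ge\tau$ and all $k$,
$$\Big|\int\varphi h\,\psi_{j,k}\Big|\le M2^{-j(s_1+1/2)},\qquad\Big|\int h'\psi_{j,k}\Big|\le M2^{-j(s_2+1/2)}.$$

Throughout, $M\ge M_0$, where $M_0$ is a sufficiently large constant depending only on $w,w_0,\rho,s_1,s_2$ and the basis. The assumptions of [4] correspond to $\mathcal Y=\mathbb R$, $w_0=1$ and $\rho=\max(1,y^4)$. The minimax risk is

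$$\mathcal R_n=\inf_{\check\delta}\sup_{g\in\mathcal G}\mathbb E(\check\delta-\delta)^2,$$

where the infimum is over all estimators.

### 3.2. Main Result

**Theorem 3.** *Suppose that (3) holds, $s_1,s_2>0$ and $M\ge M_0$.*

*(i) If $s_1\ne1$, then for all $n\ge2$,*

$$c\,\omega_n^2\le\mathcal R_n\le\sup_{g\in\mathcal G}\mathbb E(\widehat\delta-\delta)^2\le C\,\omega_n^2. \tag{14}$$

*(ii) If $s_1=1$, then (14) holds with $C\omega_n^2\log^2n$ on the right. In addition, $\mathcal R_n\ge c\,n^{-1}\log n$ for large $n$.*

The lower bounds use only infinitely differentiable $\varphi$ and $h$, so they do not depend on the extended definition in (2).

### 3.3. Explicit Rates

The corollaries are stated under the assumptions of Theorem 3. With enough smoothness, only the size of $K_n$ matters.

**Corollary 4.** *If $s_1>1$ and $s_1+s_2\ge3/2$, then $\mathcal R_n\asymp r_n^2$.*

For example, take $w=e^{-\gamma y}$ and $\rho=e^{ry}$ on $(0,\infty)$, with $\gamma\ge r>0$. In this smoothness range, $\mathcal R_n\asymp n^{-2r/(r+\gamma)}\log^2n$.

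**Corollary 5.** *Let $s_1\ne1$. In each model of the table, $\mathcal R_n\asymp n^{-2\alpha}$, where*

$$\alpha=\min\left\{\frac1{p_1},\ \frac1{p_2},\ \frac{s_1+s_2}{p_2(s_2+1)},\ \frac{2(s_1+s_2)}{1+p_1s_1+p_2(s_2+1)}\right\}. \tag{15}$$

*Here $\gamma\ge1$, $r>0$ and $d(y)=2\min(y,1-y)$.*

| Model | $\mathcal Y$ | $w_0$ | $\rho$ | $p_1$ | $p_2$ |
|---|---|---|---|---|---|
| Bounded weight, $r>1$ moments | $\mathbb R$ | $1$ | $\max(1,\lvert y\rvert^r)$ | $\max(2,\frac r{r-1})$ | $2$ |
| Size bias of order $\gamma$ | $(0,\infty)$ | $y^\gamma$ | $\max(y^{-r},y^\gamma)$ | $\max(2,\frac{r+\gamma}{r+1})$ | $\max(2,\frac{r+\gamma}r)$ |
| Weight with two zeros | $(0,1)$ | $d^\gamma$ | $d^{-r}$ | $\max(2,\frac{r+\gamma}r)$ | $\max(2,\frac{r+\gamma}r)$ |

A second zero of the weight can slow the rate without changing the order of $r_n$. Take $\gamma=1$, $r=1/2$, $s_1=9/8$ and $s_2=1/8$. Both of the last two models have $r_n\asymp n^{-1/3}$, but their exponents $\alpha$ are $1/3$ and $10/31$.

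**Corollary 6.** *Let $\mathcal Y=\mathbb R$, $w_0=1$ and $\rho=\max(1,|y|^r)$ with $r>1$. Then $\mathcal R_n=O(1/n)$ if and only if $r\ge2$, $s_1>1$ and $s_1+s_2\ge3/2$.*

In particular, the smoothness range in Corollary 4 cannot be enlarged. Also, for $r\ge2$, $s_1=1$ and $s_2\ge1/2$ we have $\omega_n^2\asymp1/n$, so the exception $s_1=1$ in Theorem 3 is necessary.

## 4. Proofs

### 4.1. On the Construction of $\widehat\delta$

*Proof of Proposition 1.* Consider $\varphi h$ (for $i=1$) or $h'$ (for $i=2$) on an interval of length $O(2^{-j})$. By (H1) and (H3), the levels $l\ge j$ of its expansion contribute $O(2^{-js_i})$. The lower levels differ from their Taylor polynomials of degree $\nu-1$ by at most

$$C2^{-j\nu}\sum_{l<j}2^{l(\nu-s_i)}\le C2^{-js_i}.$$

Integrate the approximation of $h'$. On the interval supporting $\psi_{j,k}$, we then have $F-p\in CB_j$ for a vector polynomial $p$ of degree at most $\nu$.

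For $j\ge\tau$, we have $\int p\,\psi_{j,k}=0$ and $\int p\,\psi_{j,k}'=[p\,\psi_{j,k}]_0^1$. Since $F(0)=F(1)=0$, the value of $p$ lies in $CB_j$ at any endpoint of $[0,1]$ where $\psi_{j,k}\ne0$. Therefore

$$2^{j/2}\int F\psi_{j,k}\in CB_j,\qquad2^{-j/2}\int F\psi_{j,k}'\in CB_j. \tag{16}$$

For $j=\tau-1$, (16) follows from boundedness. This gives $\mathcal Q_jF\in CB_j$. Since

$$\delta_j=\sum_k\Big(\int\varphi h\,\psi_{j,k}\int h\,\psi_{j,k}'-\int h\,\psi_{j,k}\int\varphi h\,\psi_{j,k}'\Big),$$

it also gives $|\delta_j|\le C2^{-js}$.

By integration by parts and Parseval's identity, the first products sum over $j,k$ to $-\int\varphi hh'$. By (16), level $j$ of the differentiated wavelet series of $h$ is $O(2^{-js_2})$, so that series converges uniformly to $h'$. The second products thus sum to $\int\varphi hh'$, and $\sum_j\delta_j=\delta$. ∎

Call a finite nonnegative sequence *lacunary* if, for a fixed $c_0>1$, either each term is at least $c_0$ times its predecessor or each term is at most $1/c_0$ times its predecessor.

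**Lemma 7.** *If $x_j$ is the minimum of two lacunary sequences, then $\sum_jx_j\le\frac{2c_0}{c_0-1}\max_jx_j$.*

*Proof.* Split the indices according to which sequence attains the minimum. On each part, compare the sum with a geometric series. ∎

*Proof of Proposition 2.* (i) By (6), it suffices to treat $t$ equal to a power of two. By John's theorem [17], a symmetric planar convex body lies between a centered ellipse and its dilate by $\sqrt2$. Diagonalize the ellipses of $K_t$ and $B_j$ simultaneously. In the resulting basis there are coordinate rectangles with

$$\mathcal K\subset K_t\subset2\mathcal K,\qquad\mathcal B\subset B_j\subset2\mathcal B.$$

Let $P_{j,t}$ retain exactly those coordinates in which $\mathcal K$ is narrower than $\mathcal B$. Then $P_{j,t}\mathcal K$ and $(\mathrm{Id}-P_{j,t})\mathcal B$ lie in $\mathcal K\cap\mathcal B$, which proves (9).

(ii) Write $R=R_i$ and $W=W_i$. By (6), $R(t)$ is nonincreasing and $\sqrt tR(t)$ is nondecreasing. Set $\theta_0=1$. Let $\theta_{l+1}$ be the first $t\in(\theta_l,n^2]$ for which

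$$R(t)\le R(\theta_l)/2\quad\text{and}\quad\sqrt tR(t)\ge2\sqrt{\theta_l}R(\theta_l). \tag{17}$$

If there is none, set $\theta_{l+1}=n^2$. Stop when $\theta_L=n^2$. By continuity, each $l<L$ falls in one of two cases.

- If $R(\theta_{l+1})\ge R(\theta_l)/2$, choose $u^l\in K_{\theta_{l+1}}$ with $u^l_i=R(\theta_{l+1})$.
- Otherwise $\sqrt{\theta_{l+1}}R(\theta_{l+1})\le2\sqrt{\theta_l}R(\theta_l)$. Choose $u^l\in K_{\theta_l}$ with $u_i^l=R(\theta_l)$.

For $t\in[\theta_l,\theta_{l+1}]$, put $v=u^l$ in the first case and $v=\sqrt{\theta_l/t}\,u^l$ in the second. Then $v\in K_t$ and $v_i\ge R(t)/2$. For any $u\in K_t$, the vector $u-(u_i/v_i)v$ lies in $3K_t$ and its $i$th coordinate is zero. With $\vartheta^l=u^l_{\bar\imath}/u^l_i$, this gives

$$|u_{\bar\imath}-\vartheta^lu_i|\le3W(t)\qquad(u\in K_t,\ \theta_l\le t\le\theta_{l+1}). \tag{18}$$

Define $\vartheta_i=\vartheta^l$ on $(\theta_l,\theta_{l+1}]$ and $\vartheta_i=\vartheta^0$ on $(0,1]$. Then (10) holds. Applying (18) from both sides of $\theta_l$ also gives

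$$|\vartheta^l-\vartheta^{l-1}|\le6W(\theta_l)/R(\theta_l).$$

Fix $y$. For any $b$ between $t$ and $T$, we have the identity $1/\sigma_t=\min(1,\sqrt{b/t})/\sigma_b$. Write $\ell_{i,t}(z)$ as $\ell_{i,T}(z)$ plus the jumps between $T$ and $t$. This yields (11), with $\pi_y$ placing mass $3$ at $T$ and mass $6x_l$ at $\theta_l$ for $1\le l<L$, where

$$x_l=\frac{|z_i|}{R(\theta_l)\sigma_{\theta_l}}=\min\left(\frac{|z_i|}{\rho R(\theta_l)},\ \frac{|z_i|}{S\sqrt{\theta_l}R(\theta_l)}\right)\le1.$$

By (17) and Lemma 7, $\sum_lx_l\le4$. ∎

### 4.2. Intermediate Results

The next proposition sums the errors over levels without losing a logarithm when $s_1\ne1$. Let $\bar\omega_n=\omega_n$ if $s_1\ne1$, and $\bar\omega_n=\omega_n\log n$ if $s_1=1$.

For $j\in J$, set $A_j=2^{j(1-a_{i(j)})}$. Let $j_0$ be the largest $j\in J$ with $t_j\ge T_j$, if there is one. For $y$ with $T\le n$, define

$$\Gamma_j=2^{-js}\max_{u\in K_n}\|u\|_j,\qquad \kappa_j(y)=\begin{cases}A_j|\ell_{i(j),t_j}(z)|/\sigma_{t_j},&t_j<T_j,\\ 2^{3(j-j_0)/2}\omega_n,&t_j\ge T_j,\end{cases}$$

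$$\lambda_j(y)=\mathbf 1\{T>T_j\}\,2^j\max\big\{|\det(u,z/\rho)|:u\in K_{b_j(y)}\cap B_j\big\}.$$

**Proposition 8.** *For $j\in J$, the sets $\Pi_jB_j$ and $\Pi_jK_{\min(t_j,T_j)}$ lie in $CB_j$. Uniformly over $y$ with $T\le n$,*

$$\sum_{j\in J}\big(\Gamma_j+\kappa_j(y)+\lambda_j(y)\big)\le C\bar\omega_n. \tag{19}$$

*Proof.* Let $i=i(j)$, and choose $u^*\in K_{T_j}\subset B_j$ with $u_i^*=2^{-ja_i}$. Apply case (b) of (7) to $u^*$ and the vector $\min(W_i(t_j),2^{-ja_{\bar\imath}})e_{\bar\imath}$. We get

$$A_j\min\big(W_i(t_j),2^{-ja_{\bar\imath}}\big)\le\omega_n<2^{-js}=A_j2^{-ja_{\bar\imath}}.$$

Consequently,

$$W_i(t_j)<2^{-ja_{\bar\imath}},\qquad A_jW_i(t_j)\le\omega_n. \tag{20}$$

If $t_j<T_j$, then (10) gives $\Pi_jK_{t_j}\subset3B_j$. Applying (10) to $u^*\in K_{t_j}$ gives $|\vartheta_i(t_j)|2^{-ja_i}\le4\cdot2^{-ja_{\bar\imath}}$, so $\Pi_jB_j\subset5B_j$. If $t_j\ge T_j$, both inclusions are immediate.

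We prove (19) for $s_1\ne1$. For $s_1=1$, replace each lacunary sum over $j$ below by $|J|$ times its largest term.

*Sum of the $\Gamma_j$.* We have $\Gamma_j=\max_i2^{j(1-a_{\bar\imath})}R_i(n)$. Both sequences are lacunary. Their terms are at most $\omega_n$ by case (a), because $K_n\subset B_j$.

*Sum of the $\kappa_j$.* The levels with $t_j\ge T_j$ contribute a geometric series. Among the others, consider those with a given value $i$ of $i(j)$. By (11), it suffices to bound, uniformly in $b$,

$$\sum_jW_i(b)\min\big(A_j,\ \sqrt b\,A_j/\sqrt{t_j}\big).$$

By (6) and (20), each term is at most $A_jW_i(t_j)\le\omega_n$. The sequence $A_j$ is lacunary because $a_i\ne1$. So is

$$A_j/\sqrt{t_j}=n^{-1}2^{3j/2}\sqrt{T_j}\,R_i(T_j),$$

because $T_j$ and $\sqrt tR_i(t)$ are nondecreasing. Lemma 7 applies.

*Sum of the $\lambda_j$.* Put $v=z/\rho$ and $b_j=b_j(y)$, and consider the levels with $T_j<T$. There $v\in K_T\subset B_j$, so $\lambda_j\le\omega_n$ by case (b). The sets $K_{b_j}$ increase with $j$. Hence $\lambda_j$ is lacunary on the levels where $K_{b_j}\subset B_j$.

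If other levels remain, let $j_1$ be the first, and choose $u^0\in K_{b_{j_1}}\setminus B_{j_1}$. For $j\ge j_1$, the point $\bar u=u^0/\|u^0\|_j$ lies in $K_{b_j}\cap B_j$, and $|\bar u_i|=2^{-ja_i}$ for some $i$. For any $u\in K_{b_j}\cap B_j$, we have $|u_i/\bar u_i|\le1$. The vector $u-(u_i/\bar u_i)\bar u$ lies on a coordinate axis and in $2(K_{b_j}\cap B_j)$. Therefore

$$\lambda_j\le\frac{2^j|\det(u^0,v)|}{\|u^0\|_j}+2\sum_{i=1}^2|v_i|\min\big(2^jW_i(b_j),\,2^{j(1-a_{\bar\imath})}\big).$$

Each of the three terms is at most $2\lambda_j\le2\omega_n$. Each is lacunary or a minimum of two lacunary sequences. Lemma 7 completes the proof. ∎

For the lower bounds, fix a smooth density $h_0$ that is compactly supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$.

**Proposition 9.** *Let $u\in\frac12K_t$, $v\in\frac12K_{t'}$ and $0<\eta\le1/8$. There are a density $q$ and functions $q_u,q_v$ on $\mathcal Y$ with the following property. Let $\chi_1,\chi_2$ be smooth, bounded by $1$ and supported in $[1/4,3/4]$, with $u_2\int\chi_1=v_2\int\chi_2=0$. Then*

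$$g(x,y)=h_0(x)q(y)+\eta^2\big(\chi_1(x)q_u(y)+\chi_2(x)q_v(y)\big)$$

*is a density with $|g-h_0q|\le h_0q/8$, $\mu\ge c$, $|\varphi|\le C$ and $\int\rho g\,dy\le C$. For a number $|\bar y|\le C$,*

$$F=h_0\cdot(\bar y,1)+\eta^2(\chi_1u+\chi_2v),\qquad\delta=2\eta^4\det(u,v)\int\chi_1'\chi_2. \tag{21}$$

*For $x\in[1/4,3/4]$, with $0/0=0$,*

$$\int\frac{w\,(\eta^2q_u)^2}g\,dy\le\frac{C\eta^3}t,\qquad\int\frac{w\,(\eta^2q_v)^2}g\,dy\le\frac{C\eta^3}{t'}. \tag{22}$$

*The constants depend only on $w,w_0,\rho$.*

*Proof.* Since $u$ is interior to $K_t$, it is a finite sum $\sum_kc_kz(y_k)/\sigma_t(y_k)$, with distinct $y_k$ and $\sum_k|c_k|\le1$. Let $f_k$ be uniform densities on disjoint intervals centered at the $y_k$. Take the intervals so short that $w_0$ and $\rho$ vary on each by a factor of at most $2$. Set

$$q_u=\sum_k\frac{c_kf_k}{\sigma_t(y_k)},\qquad\bar q_u=\sum_k\frac{|c_k|f_k}{\rho(y_k)}.$$

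Then

$$|q_u|\le\bar q_u,\qquad\int zq_u=u,\qquad\int\bar q_u\le\int\rho\bar q_u\le2,\qquad\int\frac{w_0q_u^2}{\bar q_u}\le\frac2t.$$

Define $q_v$ and $\bar q_v$ in the same way. Let $f_*$ be the uniform density on a fixed compact interval of $\mathcal Y$. Put $q=c_*f_*+\eta(\bar q_u+\bar q_v)$, where $c_*\in[1/2,1]$ makes $q$ a density, and let $\bar y$ be its mean.

The perturbation of $h_0q$ has integral zero and is at most $\eta h_0q$ in absolute value. Together with (3), this gives the bounds on $g$, $\mu$, $\varphi$ and $\int\rho g\,dy$. On $[1/4,3/4]$ we have $g\ge\eta(\bar q_u+\bar q_v)/2$, which gives (22).

The formula for $F$ is immediate. In $\delta=\int\det(F',F)$, all terms involving $h_0$ vanish, because $h_0=1$ on the supports of the $\chi_i$ and $\int\chi_i'=0$. An integration by parts then gives (21). ∎

### 4.3. Proof of the Main Result

*Proof of the upper bounds in Theorem 3.* Fix $g\in\mathcal G$. By (3), (H1) and (H2), $\mu\le C$ and $|\delta|\le2M^2$. For any Borel set $\mathcal A\subset\{T\ge t\}$, (H2) gives

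$$\int_{\mathcal A}z\,g(x,y)\,dy\in MK_t. \tag{23}$$

Write $F^t=\int_{T\le t}z\,g\,dy$. By (23) and Proposition 1,

$$\mathcal Q_jF^t\in CB_j\qquad(j\in J,\ t\ge T_j). \tag{24}$$

Since $Q_j$ is antisymmetric, such bounds apply to integration in either of its variables.

*Upper bound for the bias.* Obtain $E_j^*$ from (13) by deleting the factors $\mathbf 1\{T\le t_j\}$ and $\mathbf 1\{T\le b\}$ and replacing $P_{j,b}$ by the identity. By (12),

$$E_j^*(y,\tilde y)-E_j^*(\tilde y,y)=\det(z,\tilde z)\,\mathbf 1\{T\le n,\ \tilde T\le n\}.$$

Hence $\int Q_jE_j^*g\tilde g=\frac12\iint Q_j\det(F^n,\tilde F^n)$. Now

$$\det(F,\tilde F)-\det(F^n,\tilde F^n)=\det(F,\tilde F-\tilde F^n)+\det(F-F^n,\tilde F^n).$$

So Proposition 1, (5), (23) and (24) show that $\int Q_jE_j^*g\tilde g$ is within $C\Gamma_j$ of $\delta_j$.

The first terms of $E_j^*$ and $E_j$ differ by

$$\det(\Pi_jz,\tilde z)\,\mathbf 1\{t_j<T\le T_j,\ \tilde T\le T_j\}.$$

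This vanishes unless $t_j<T_j$, and $\sigma_{t_j}=\rho$ on its support. By (24), its integral against $Q_j\tilde g\,d\tilde x\,d\tilde y$ is at most $C\kappa_j(y)\rho$ in absolute value.

For the second terms, fix $\tilde y$ with $T_j<\tilde T\le n$. Let $b=b_j(\tilde y)$, $P=P_{j,b}$, and

$$G=\int_{y\prec\tilde y}z\,g\,dy,\qquad G_b=\int_{y\prec\tilde y,\ T>b}z\,g\,dy.$$

By (23), $F-G\in MB_j$ and $G_b\in MK_b$. Thus $\mathcal Q_jG\in CB_j$ and $\mathcal Q_jG_b\in CK_b$. The difference of the second terms, integrated against $Q_jg\,dx\,dy$, equals

$$2^j\det\big((\mathrm{Id}-P)\mathcal Q_jG+P\mathcal Q_jG_b,\ \tilde z\big).$$

By (9), this is at most $C\lambda_j(\tilde y)\tilde\rho$ in absolute value.

Sum over $j\in J$ by (19), and then integrate over the remaining variables by (H2). The omitted levels contribute $\sum_{j\notin J}|\delta_j|\le C\omega_n$. Therefore

$$|\mu^2\,\mathbb E\widehat\Delta-\delta|\le C\bar\omega_n. \tag{25}$$

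*Decomposition of the variance.* Let

$$H=\sum_{j\in J}E_jQ_j,\qquad H_1=\int H\tilde g\,d\tilde x\,d\tilde y,\qquad H_2=\int Hg\,dx\,dy.$$

The variance formula for a U-statistic, applied to the symmetrized kernel, gives

$$\operatorname{Var}(\mu^2\widehat\Delta)\le\frac Cn\int\frac{H_1^2g}w+\frac Cn\int\frac{H_2^2\tilde g}{\tilde w}+\frac C{n^2}\int\frac{H^2g\tilde g}{w\tilde w}=:I_1+I_2+I_3.$$

We will use $S^2/w\le C\rho$. The kernel vanishes unless $T,\tilde T\le n$. For $T\le n$ we have $z\in\sqrt n\,SK_n$, so

$$2^{-js}\|z\|_j\le\sqrt n\,S\,\Gamma_j. \tag{26}$$

*Upper bound for $I_1$.* By (5), (24) and Proposition 8, the first term of $E_j$ contributes at most $C2^{-js}\|z\|_j$ to $|H_1|$.

In the second term, $\tilde z/\tilde\rho\in B_j$ and $\|Pz\|_j\le C\|z\|_j$. That term is thus at most $C2^{-j(s+1)}\|z\|_j\tilde\rho$ in absolute value. By (4) and (H2), it too contributes at most $C2^{-js}\|z\|_j$. So (19) and (26) give $|H_1|\le C\sqrt n\,S\bar\omega_n$, and $I_1\le C\bar\omega_n^2$.

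*Upper bound for $I_2$.* When they are nonzero, the two contributions of level $j$ to $H_2$ are

$$2^j\det\big(\Pi_j\mathcal Q_jF^{\min(t_j,T_j)},\tilde z\big),\qquad2^j\det\big(P\mathcal Q_j(G-G_b),\tilde z\big).$$

The first argument of each determinant lies in $CB_j$, by (23), Propositions 1 and 8, and (9). As before, $|H_2|\le C\sqrt n\,\tilde S\bar\omega_n$, and $I_2\le C\bar\omega_n^2$.

*Upper bound for $I_3$.* We claim that

$$|E_j(y,\tilde y)|\le Cn2^{-3j/2}\big(\kappa_j(y)+\lambda_j(\tilde y)\big)S\tilde S. \tag{27}$$

Consider the first term of (13) when $t_j<T_j$, and let $i=i(j)$. On its support, $\sigma_{t_j}=\sqrt{t_j}\,S$ and $|\tilde z_i|\le2^{-ja_i}\sqrt{T_j}\,\tilde S$. Since $\sqrt{t_jT_j}=n2^{-j/2}$, the term is bounded by $n2^{-3j/2}\kappa_j(y)S\tilde S$.

When $t_j\ge T_j$, we have $T,\tilde T\le T_{j_0}\le t_{j_0}$ on the support of that term. Apply case (b) at level $j_0$ to $z/\sigma_{t_{j_0}}$ and $\tilde z/\tilde\sigma_{T_{j_0}}$, both of which lie in $B_{j_0}$. This gives $|\det(z,\tilde z)|\le n2^{-3j_0/2}\omega_nS\tilde S$, which is the same bound.

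On the support of the second term, $Pz\in C\sqrt b\,S\,(K_b\cap B_j)$, $\tilde\rho=\tilde T^{1/2}\tilde S$ and $(b\tilde T)^{1/2}=n2^{-j/2}$. The definition of $\lambda_j$ now completes the proof of (27).

Insert (27) into $I_3$. For the part containing $\kappa_j(y)$, integrate first over $(\tilde x,\tilde y)$. By (4), $\|Q_j(x,\cdot)\|_2\le C2^{3j/2}$. So (H2), Minkowski's inequality and (19) give

$$\int\Big(\sum_j2^{-3j/2}\kappa_j(y)|Q_j|\Big)^2\tilde\rho\,\tilde g\,d\tilde x\,d\tilde y\le C\Big(\sum_j\kappa_j(y)\Big)^2\le C\bar\omega_n^2.$$

For the part containing $\lambda_j(\tilde y)$, integrate first over $(x,y)$ in the same way. Thus $I_3\le C\bar\omega_n^2$.

*Normalization.* Let $Z=\mu/\widehat\mu$. By (23), $|\mathbb EZ-1|\le Mr_n$. Since $1/(\sqrt n\,S)\le r_n$ when $T\le n$,

$$\operatorname{Var}Z\le\frac\mu n\int_{T\le n}\frac gw\le C\int_{T\le n}\frac{\rho g}{nS^2}\le Cr_n^2.$$

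Treating the cases $|Z-1|\le1/2$ and $|Z-1|>1/2$ separately, we obtain

$$|\widehat\delta-\delta|\le4|\mu^2\widehat\Delta-\delta|+C|Z-1|.$$

With (8), (25) and the variance bounds, this gives $\mathbb E(\widehat\delta-\delta)^2\le C\bar\omega_n^2$. ∎

*Proof of the lower bounds in Theorem 3.* Choose $(j,u,v)$ attaining at least half of the supremum in (7). In case (a), take $t=n$ and $t'=1$, and note that $B_j\subset CK_1$. After multiplying $u$ and $v$ by a fixed small constant, we have $u\in B_j\cap\frac12K_t$, $v\in B_j\cap\frac12K_{t'}$, and

$$2^j|\det(u,v)|\ge c\,\omega_n,\qquad\min\Big(\frac nt,\frac{n^2}{2^jtt'}\Big)\le1. \tag{28}$$

By symmetry we may assume $\det(u,v)>0$.

*The hypotheses.* Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $|\chi|,|\chi'|\le1$. Let $D=2^{j+9}$ and $x_k=1/4+k/(2D)$. For $\xi_k,\zeta_k\in[-1,1]$, apply Proposition 9 with

$$\chi_1(x)=\sum_{k=0}^{D-1}\xi_k\,\chi(2D(x-x_k)),\qquad\chi_2(x)=\sum_{k=0}^{D-1}\zeta_k\,\chi'(2D(x-x_k)).$$

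Since $u,v\in B_j$, the perturbations of $\varphi h$ (for $i=1$) and $h'$ (for $i=2$) are $O(D^{-s_i})$, and their $\nu$th derivatives are $O(D^{\nu-s_i})$. Their wavelet coefficients at level $l$ are therefore at most

$$C2^{-l/2}D^{-s_i}\min\big(1,(D2^{-l})^\nu\big)\le C2^{-l(s_i+1/2)}.$$

So all these densities belong to $\mathcal G$ when $M\ge M_0$. By (21),

$$\delta=\beta\sum_k\xi_k\zeta_k,\qquad\beta=2\eta^4\|\chi'\|_2^2\det(u,v).$$

Define two priors by making the pairs $(\xi_k,\zeta_k)$ independent with density $(1\pm\xi\zeta)/4$ on $[-1,1]^2$. Then $\xi_k\zeta_k$ has mean $\pm1/9$ and variance at most $1/9$. By Chebyshev's inequality, $\pm\delta\ge\beta D/18$ under the corresponding prior, except with probability at most $36/D<1/10$.

*Distance between the mixtures.* Suppose that we observe a Poisson process with intensity $C_1nwg$. Since $\mu\ge c$, we can fix $C_1$ so that the expected number of points is at least $40n$. There are then at least $n$ points with probability at least $9/10$. Given their number, the points are independent with density (1).

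Under each prior, the restrictions of the process to the $D$ strips $[x_k,x_{k+1})\times\mathcal Y$ are independent. Outside these strips the two laws agree.

Fix one strip. Let $L_\theta$ be its likelihood at $\theta=(\xi,\zeta)$ relative to $\theta=0$, and let $\mathbb E_0$ denote expectation at $\theta=0$. The intensity is affine in $\theta$, so the exponential formula for Poisson processes gives

$$\mathbb E_0\frac{L_{\theta+\epsilon}L_{\theta+\epsilon'}}{L_\theta}=\exp(\epsilon^\top\mathcal I\epsilon'),\qquad\mathcal I=C_1n\int_{\text{strip}}\frac{w\,\nabla_\theta g\,\nabla_\theta g^\top}g. \tag{29}$$

We may differentiate under the expectation, because the intensity ratios are bounded above and below and the Poisson count has all exponential moments. Differentiating at $\epsilon=\epsilon'=0$ yields

$$\mathbb E_0\frac{(\partial_\xi L)^2}L=\mathcal I_{11},\qquad\mathbb E_0\frac{(\partial_\xi\partial_\zeta L)^2}L=\mathcal I_{11}\mathcal I_{22}+\mathcal I_{12}^2\le2\mathcal I_{11}\mathcal I_{22}.$$

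By (22), uniformly in $\theta$,

$$\mathcal I_{11}\le\frac{C\eta^3n}{Dt},\qquad\mathcal I_{22}\le\frac{C\eta^3n}{Dt'}.$$

Let $L_\pm$ be the two mixture likelihoods on the strip. With integrals over $[-1,1]^2$, we have $L_++L_-=\frac12\iint L$. Integration by parts gives

$$L_+-L_-=\frac12\iint\xi\zeta L=\frac14\iint(1-\xi^2)\zeta\,\partial_\xi L=\frac18\iint(1-\xi^2)(1-\zeta^2)\,\partial_\xi\partial_\zeta L.$$

Apply the Cauchy–Schwarz inequality to each of the last two expressions. We obtain

$$\mathbb E_0\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\le\mathbb E_0\frac{(L_+-L_-)^2}{L_++L_-}\le C\eta^3\min\Big(\frac n{Dt},\frac{n^2}{D^2tt'}\Big)\le\frac{C\eta^3}D,$$

where the last step is (28). Squared Hellinger distance is subadditive over products. Hence, for a fixed small $\eta$, the two full mixtures are at total variation distance at most $1/10$.

*Conclusion.* Given an estimator $\check\delta$, apply it to $n$ randomly selected points of the process, and choose between the priors by its sign. Decide arbitrarily if there are fewer than $n$ points. The two error probabilities sum to at least $9/10$. Each is at most

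$$\frac1{10}+\frac1{10}+\sup_{g\in\mathcal G}\mathbb P\big(|\check\delta-\delta|\ge\beta D/18\big).$$

The supremum is therefore at least $1/4$. Since $\beta D\ge c\,\omega_n$, we get $\mathcal R_n\ge c\,\omega_n^2$.

*The case $s_1=1$.* Use Proposition 9 with $t=t'=1$, $u=ce_1$ and $v=ce_2$. Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, supported in $[1/4,3/4]$ and equal to $1$ on $[3/8,5/8]$. With $N=\lfloor(\log_2n)/(2\nu+2)\rfloor$, set

$$\chi_1(x)=\chi_0(x)\sum_{l=2}^N2^{-l}\cos(2^{l+1}\pi x),\qquad\chi_2=\pm(nN)^{-1/2}\chi_1'.$$

For large $n$, both functions are bounded by $1$. Orthogonality of the sines on $[0,1]$ and on $[3/8,5/8]$ gives $\|\chi_1'\|_2^2\asymp N$.

The wavelet coefficients of $\chi_1$ at level $j$ are at most

$$C2^{-j/2}\sum_l2^{-l}\min(1,4^{l-j})\le C2^{-3j/2}.$$

By the choice of $N$, the derivatives of $\chi_2$ up to order $\nu+1$ are bounded. Both densities thus belong to $\mathcal G$.

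By (21), their values of $\delta$ have opposite signs and size of order $\sqrt{N/n}$. By (22) and the formula (29) applied to the whole process, the $\chi^2$-divergence between their Poisson laws is at most $e^{C\eta^3}-1$. For small $\eta$, the same test gives $\mathcal R_n\ge cN/n$. ∎

### 4.4. Proofs of the Corollaries

*Proof of Corollary 4.* By (8) and Theorem 3, it suffices to show that $\omega_n\le2r_n$.

In case (a), $2^j|\det(u,v)|\le2r_n$ because $a_1,a_2>1$. In case (b) we may assume $t,t'\le n$, since otherwise case (a) applies, possibly after exchanging $u$ and $v$. By (6),

$$2^j|\det(u,v)|\le2\cdot2^j\,\frac{n\,r_n^2}{\sqrt{tt'}}\le2r_n^2\,2^{3j/2}.$$

By (5) and $s\ge3/2$, the same quantity is at most $2\cdot2^{-3j/2}$. The geometric mean of the two bounds is $2r_n$. ∎

*Proof of Corollary 5.* In each model, maximizing $|y|/\sigma_t$ and $1/\sigma_t$ gives $R_i(t)\asymp t^{-1/p_i}$ for $t\ge1$. We check that $K_t$ contains $c\,t^{-1/p_i}e_i$ for $i=1,2$.

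In the first two models, $\sigma_t(y/2)\asymp\sigma_t(y)$. The claim then follows from

$$(y,0)=2z(y)-2z(y/2),\qquad(0,1)=2z(y/2)-z(y).$$

In the third model, $1/\sigma_t\ge cR_2(t)$ at some $y\le1/4$, and hence also at $1-y$. Since $|\det(z(y),z(1-y))|\ge1/2$, the set $K_t$ contains a disc of radius $cR_2(t)$.

The supremum in case (a) is therefore of order

$$\max_i\sup_{j\ge0}2^{j(1-a_{\bar\imath})}\min\big(n^{-1/p_i},2^{-ja_i}\big)\asymp n^{-1/p_1}+n^{-1/p_2}+n^{-s/(p_2a_2)}.$$

For case (b), put $m=1+p_1a_1+p_2a_2$ and $p=\max(p_1,p_2)$. The numbers $x_1=2^{ja_1}|u_1|$ and $x_2=2^{ja_2}|v_2|$ lie in $[0,1]$, and

$$(x_1x_2)^p\le x_1^{p_1}x_2^{p_2}\le C2^{jm}/n^2.$$

Thus

$$2^j|u_1v_2|\le C2^{-js}\min(1,2^{jm}/n^2)^{1/p}\le C\big(n^{-2/p}+n^{-2s/m}\big).$$

The same bound holds for $2^j|u_2v_1|$. The term $n^{-2/p}$ is dominated by case (a).

Conversely, take the least $j$ with $2^{jm}\ge n^2$, and set

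$$t=2^{ja_1p_1},\qquad t'=2^{ja_2p_2},\qquad u=c2^{-ja_1}e_1,\qquad v=c2^{-ja_2}e_2.$$

These satisfy (b), so $\omega_n\ge cn^{-2s/m}$. Hence $\omega_n\asymp n^{-\alpha}$ for all $s_1,s_2>0$, and Theorem 3(i) gives the result. ∎

*Proof of Corollary 6.* For $s_1\ne1$, the exponent (15) equals $1/2$ exactly when $p_1=2$, $s_1>1$ and $s\ge3/2$. Here $p_1=2$ means $r\ge2$. For $s_1=1$, Theorem 3(ii) excludes the rate $1/n$. ∎
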